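\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Psim}{\Psi_{\wedge,\mathrm{sim}}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\begin{document}
\title{An elementary proof of the subexponential asymptotics in the $2\times2$ random switching model}
\author{Claude}
\date{Autonomous unpublished manuscript}
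\maketitle

\begin{abstract}
Two M/G/1-queues coupled by a random switch are considered together with their dual risk model. Behme and Strietzel determined the asymptotic probability that at least one component is ruined, assuming the net-profit condition and a subexponential integrated joint tail. Their proof rests on a multivariate ruin theorem of Samorodnitsky and Sun. Here the result is proved from the law of large numbers, the renewal equation of the classical one-dimensional risk model, and inclusion-exclusion. Under the same assumptions the argument gives the single, joint and simultaneous ruin probabilities, up to an error negligible against the probability of at least one ruin. The asymptotics for regularly varying jobs with indices larger than one follow as a special case.
\end{abstract}

\section{Introduction}\label{S1}

In a $2\times2$ random switch two Poisson streams of jobs feed two servers, and each job is split between the servers in random proportions. The model is due to Behme and Strietzel \cite{BS}. By the duality in \cite{Badila}, its stationary buffer exceedance probabilities are ruin probabilities of a bivariate compound Poisson risk process.

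In one dimension, ruin under heavy tails is well understood. If the claims are distributed as $Z$ and have a subexponential integrated tail, and if $c^*>0$ is the mean profit per claim, then the ruin probability at capital $u$ is asymptotic to $\EE[(Z-u)^+]/c^*$; see \cite{EV}. The main theorem of Behme and Strietzel \cite[Thm.~3.1]{BS} is a bivariate version. For a claim vector $(Z_1,Z_2)$, mean profits $c_1^*,c_2^*>0$ and capitals $b_1u,b_2u$, it says that the probability of ruin of at least one component satisfies
\begin{equation}\label{eq-intro}
\Psi_\vee(u)\sim \EE\Big[\max_{i=1,2}\frac{(Z_i-b_iu)^+}{c_i^*}\Big],\qquad u\to\infty,
\end{equation}
provided the right-hand side is a multiple of a subexponential tail.

In \cite{BS} this is deduced from a theorem of Samorodnitsky and Sun \cite[Thm.~5.2]{SS}, which carries all the asymptotic analysis. That theorem builds on a theory of multivariate subexponential distributions. Its proof adapts an argument of Zachary \cite{Zachary}, in which a random walk is restarted at successive crossings of a tilted level and its maximum is dominated by a geometric sum. The extensions in \cite{Haegele} and \cite{Konst} take the same route. Simultaneous ruin is outside the scope of \cite{SS}, where the complement of the ruin set has to be convex. For regularly varying jobs, \cite[Thm.~3.5]{BS} is therefore proved separately, by the functional large deviations of \cite{HLMS}. For one strong subexponential claim shared in fixed proportions, both kinds of ruin are treated in \cite{FKPR}.

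In this paper we prove \eqref{eq-intro} without estimating any bivariate event from above. If $\Psi_1,\Psi_2$ are the ruin probabilities of the components and $\Psi_\wedge$ is the probability that both are ruined, then
\[
\Psi_\vee(u)+\Psi_\wedge(u)=\Psi_1(b_1u)+\Psi_2(b_2u).
\]
The natural approximations of these four terms obey the same identity, because $\max\{x,y\}+\min\{x,y\}=x+y$. It is thus enough to bound the left-hand terms from \emph{below}, which the law of large numbers does, and the right-hand terms from \emph{above}, which is a one-dimensional problem. We need no multivariate subexponential theory, no restarting of the process and no Kesten bound for geometric sums, nor do we use the theorem of \cite{EV}. Convexity plays no role, so simultaneous ruin is covered as well and the large deviation theory can be dropped. We do use the Poisson arrivals and the particular ruin sets of the model; the more general theorem of \cite{SS} is not reproved.

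The ingredients have precedents. The identity above is used in \cite{BS} in the opposite direction, to obtain $\Psi_\wedge$ once $\Psi_\vee$ is known, and inclusion-exclusion is also used in finite-horizon problems, see e.g.\ \cite{LC}. Our lower bound is the usual single big jump argument, cf.\ \cite{Zachary} and \cite[Ch.~5]{FKZ}. Our upper bound is a contraction argument of the kind customary for defective renewal equations. The point of this paper is that these one-sided estimates already force the result, under the hypothesis on the joint tail alone.

Section \ref{S2} recalls the two models. The results are stated in Section \ref{S3}, first for subexponential and then for regularly varying tails. Section \ref{S4} looks at particular switches, and Section \ref{S5} contains the proofs.

\section{The model and its dual}\label{S2}

\subsection{The random switching model}

Jobs of type $j\in\{1,2\}$ arrive in independent Poisson streams with rates $\lambda_j>0$, and $\lambda:=\lambda_1+\lambda_2$. Their sizes are independent copies of $X_j>0$, which has distribution function $F_j$ and finite mean. The switch is a random matrix $\bA=(A_{ij})\in[0,1]^{2\times2}$ whose columns $\bA_{\cdot j}$ sum to one. It is drawn independently for each job, and server $i$ receives the share $A_{ij}$ of a job of type $j$. Thus work arrives at the jump times $T_1<T_2<\dots$ of a Poisson process $N$ of rate $\lambda$, in vectors $\bZ^{(1)},\bZ^{(2)},\dots$. These are independent of $N$ and are i.i.d.\ copies of
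\[
\bZ=(Z_1,Z_2)^\top:=X_J\bA_{\cdot J},\qquad \PP(J=j)=\lambda_j/\lambda,
\]
where $J,\bA,X_1,X_2$ are independent. Server $i$ works at speed $c_i$. We always assume the \emph{net-profit condition}
\begin{equation}\label{eq-npc}
c_i^*:=c_i/\lambda-\EE[Z_i]>0,\qquad i=1,2.
\end{equation}
Fix $b_1,b_2>0$ with $b_1+b_2=1$, and let $(W_1,W_2)$ be the stationary workload. We write $\Upsilon_i(b_iu)$ for the probability of $\{W_i>b_iu\}$, and $\Upsilon_\vee(u)$, $\Upsilon_\wedge(u)$ for the probabilities of the union and the intersection of these two events.

\subsection{The dual risk model}

With $\bc=(c_1,c_2)^\top$, and $\bb,\bc^*$ defined likewise, the dual risk process is
\[
\bR(t):=\sum_{n=1}^{N(t)}\bZ^{(n)}-t\bc,\qquad t\ge0.
\]
Put $M_i:=\sup_{t\geq0}R_i(t)$. The ruin probabilities of interest are $\Psi_i(x):=\PP(M_i>x)$ and
\begin{align*}
\Psi_\vee(u)&:=\PP(M_1>b_1u\text{ or }M_2>b_2u),\\
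\Psi_\wedge(u)&:=\PP(M_1>b_1u\text{ and }M_2>b_2u),\\
\Psim(u)&:=\PP(R_1(t)>b_1u\text{ and }R_2(t)>b_2u\text{ for some }t\geq 0).
\end{align*}
They tend to zero, since $M_i<\infty$ a.s.\ by \eqref{eq-npc} and the law of large numbers. Moreover
\begin{equation}\label{eq-iePsi}
\Psi_\vee(u)+\Psi_\wedge(u)=\Psi_1(b_1u)+\Psi_2(b_2u),\qquad \Psim(u)\le\Psi_\wedge(u).
\end{equation}

From ruin theory we take a single exact identity, the renewal equation of the Cram\'er-Lundberg model (see \cite[Sec.~IV.3]{AA}):
\begin{equation}\label{eq-renewal}
\Psi_i(x)=\int_x^\infty f_i(y)\diff y+\int_0^x\Psi_i(x-y)f_i(y)\diff y,\qquad f_i(y):=\frac{\lambda}{c_i}\PP(Z_i>y).
\end{equation}
It holds for all $x\ge0$ and every claim distribution satisfying \eqref{eq-npc}.

\subsection{Further notation}

Asymptotic relations refer to $u\to\infty$, and $\|\cdot\|$ is the $L^1$-norm. For a distribution function $F$ on $[0,\infty)$ let $\overline F=1-F$. We call $F$ \emph{subexponential}, and write $F\in\cS$, if $\overline F>0$ everywhere and $\overline{F^{*2}}\sim2\overline F$. We set $x/0:=\infty$ for $x>0$. For $u\ge0$ define
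\[
V_i(u):=\frac{(Z_i-b_iu)^+}{c_i^*},\qquad V_\vee(u):=\max_{i=1,2}V_i(u),\qquad V_\wedge(u):=\min_{i=1,2}V_i(u),
\]
and $H_\bullet(u):=\EE[V_\bullet(u)]$ for $\bullet\in\{1,2,\vee,\wedge\}$. Then
\begin{equation}\label{eq-ieH}
H_\vee(u)+H_\wedge(u)=H_1(u)+H_2(u).
\end{equation}
Conditioning on $J$ and $\bA$ in $H_\vee(u)=\int_0^\infty\PP(V_\vee(u)>v)\diff v$ gives
\begin{equation}\label{eq-explicit}
H_\vee(u)=\int_0^\infty\sum_{j=1}^2\frac{\lambda_j}{\lambda}\,\EE\Big[\overline F_j\Big(\min_{i=1,2}\frac{ub_i+vc_i^*}{A_{ij}}\Big)\Big]\diff v,
\end{equation}
which is the function $\int_0^\infty g(u,v)\diff v$ of \cite{BS}. The same formula with $\max$ in place of $\min$ gives $H_\wedge$. Finally,
\[
G(u):=1-H_\vee(u)/H_\vee(0),\qquad u\ge0,
\]
is a continuous distribution function with $G(0)=0$.

\section{The heavy-tailed asymptotics}\label{S3}

\subsection{The subexponential case}\label{S3SE}

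\subsubsection{Results in the risk context}

The first assertion of the following theorem is \cite[Thm.~3.1]{BS}. The others come out of the same proof, which is given in Section \ref{S5SE}.

\begin{theorem}\label{thm-main}
Assume \eqref{eq-npc} and $G\in\cS$. Then
\begin{equation}\label{eq-main}
\Psi_\vee(u)\sim H_\vee(u).
\end{equation}
Moreover, each of the differences
\[
\Psi_\wedge(u)-H_\wedge(u),\qquad \Psim(u)-H_\wedge(u),\qquad \Psi_i(b_iu)-H_i(u),\quad i=1,2,
\]
is $o(H_\vee(u))$. In particular, if $\liminf_{u\to\infty} H_\wedge(u)/H_\vee(u)>0$, then $\Psi_\wedge\sim\Psim\sim H_\wedge$.
\end{theorem}

\begin{remark}\label{rem-hyp}
In our notation the hypotheses of \cite[Thm.~3.1]{BS} are $\theta:=H_\wedge(0)>0$ and $F_{\mathrm{subexp}}:=1-H_\vee/\theta\in\cS$. (As $\theta\le H_\vee(0)$, this function may be negative near the origin, where it is to be replaced by zero.) For large $u$ the tails of $F_{\mathrm{subexp}}$ and $G$ are proportional. A distribution whose tail is asymptotic to a positive multiple of a subexponential tail is itself subexponential \cite[Lem.~A3.15]{EKM}. So the hypotheses of \cite{BS} are equivalent to $\theta>0$ and $G\in\cS$, and Theorem~\ref{thm-main} drops the first of them.
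\end{remark}

\subsubsection{Results in the switch context}

Under \eqref{eq-npc} the vectors $(W_1,W_2)$ and $(M_1,M_2)$ have the same law; see \cite{Badila}. This fact is needed only to restate the results for the queues.

\begin{corollary}\label{cor-switch}
Assume \eqref{eq-npc} and $G\in\cS$. Then $\Upsilon_\vee(u)\sim H_\vee(u)$, and
\[
\Upsilon_\wedge(u)=H_\wedge(u)+o(H_\vee(u)),\qquad \Upsilon_i(b_iu)=H_i(u)+o(H_\vee(u)),\quad i=1,2.
\]
\end{corollary}

\subsection{The regularly varying case}\label{S3RV}

Now let $\overline F_j$ be regularly varying with index $-\alpha_j$, that is, $\overline F_j(ux)/\overline F_j(u)\to x^{-\alpha_j}$ for all $x>0$. Since $\|\bA_{\cdot j}\|=1$, we have
\[
q(u):=\PP(\|\bZ\|>u)=\sum_{j=1}^2\frac{\lambda_j}{\lambda}\overline F_j(u),
\]
so the weights $w_j(u):=\lambda_j\overline F_j(u)/(\lambda q(u))$ sum to one. Let $L_\vee:=\RR^2\setminus(-\infty,0]^2$ and $L_\wedge:=(0,\infty)^2$, and for $\bullet\in\{\vee,\wedge\}$ define
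\[
\mu_j(D):=\EE\int_0^\infty\mathbf 1_D(r\bA_{\cdot j})\,\alpha_jr^{-\alpha_j-1}\diff r,\qquad
C_{\bullet,j}:=\int_0^\infty\mu_j(\bb+v\bc^*+L_\bullet)\diff v .
\]
The vector $\bZ$ is \emph{multivariate regularly varying with limit measure $\mu^*$} if $\EE[\phi(\bZ/u)]/q(u)\to\int\phi\diff\mu^*$ for all bounded continuous $\phi$ vanishing near the origin. The next corollary contains the formulae of \cite[Thm.~3.5 and Prop.~3.6]{BS}. It is proved in Section \ref{S5RV}.

\begin{corollary}\label{cor-RV}
Assume \eqref{eq-npc}, and let $\overline F_j$ be regularly varying with index $-\alpha_j<-1$ for $j=1,2$. Let $(\Psi,\bullet)$ be one of the pairs $(\Psi_\vee,\vee)$, $(\Psi_\wedge,\wedge)$, $(\Psim,\wedge)$.
\begin{enumerate}
\item[(i)] The constants $C_{\bullet,j}$ are finite, and
\[
\frac{\Psi(u)}{u\,q(u)}=w_1(u)C_{\bullet,1}+w_2(u)C_{\bullet,2}+o(1).
\]
\item[(ii)] If the weights have limits $w_1,w_2$, as they do when $\alpha_1\ne\alpha_2$, then $\bZ$ is multivariate regularly varying with limit measure $\mu^*=w_1\mu_1+w_2\mu_2$, which is homogeneous of order $-\min\{\alpha_1,\alpha_2\}$.
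\item[(iii)] Whenever $\bZ$ is multivariate regularly varying with limit measure $\mu^*$,
\[
\lim_{u\to\infty}\frac{\Psi(u)}{u\,q(u)}=\int_0^\infty\mu^*(\bb+v\bc^*+L_\bullet)\diff v<\infty .
\]
\end{enumerate}
By duality, $\Psi_\vee$ and $\Psi_\wedge$ may be replaced by $\Upsilon_\vee$ and $\Upsilon_\wedge$.
\end{corollary}

\begin{remark}
Convergence of the weights is presupposed in \cite[Prop.~3.6]{BS}, but \cite[Thm.~3.5]{BS} asserts the existence of $\mu^*$ without it. Some such condition is needed. Let $\bA$ be the identity matrix, and let $\overline F_1(u)=u^{-2}$ and $\overline F_2(u)=u^{-2}(2+\sin\log\log u)$ for large $u$. Then $\PP(Z_1>ux)/q(u)$ is eventually equal to $x^{-2}w_1(u)$, and so converges for no $x>0$. Part (i) applies in this case too.
\end{remark}

\section{Examples}\label{S4}

\subsection{The Bernoulli switch}

If all $A_{ij}\in\{0,1\}$, then $Z_1Z_2=0$ and $H_\wedge\equiv0$. Hence $\theta=0$, and \cite[Thm.~3.1]{BS} does not apply; this switch is handled there by a separate argument. Theorem \ref{thm-main} covers it directly: if $G\in\cS$, then $\Upsilon_\vee\sim H_1+H_2$ and $\Upsilon_\wedge=o(\Upsilon_\vee)$.

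\subsection{Switches that split jobs}

Suppose that $\PP(0<A_{1j}<1)>0$ for $j=1,2$, as for Beta distributed shares or fixed shares in $(0,1)$. In the setting of Corollary \ref{cor-RV} both constants $C_{\wedge,j}$ are then positive, so $\Psi_\wedge\sim\Psim$. An equivalence of this kind is suggested in \cite[Ex.~5.1]{BS} for a single stream of jobs split in fixed proportions.

\section{Proofs}\label{S5}

\subsection{Proofs for Section \ref{S3SE}}\label{S5SE}

In this subsection the special form of $\bZ$ is irrelevant: it may be any non-negative vector satisfying \eqref{eq-npc} and $G\in\cS$. Dividing $Z_i$ and $c_i$ by $b_i$, we may therefore take $b_1=b_2=1$. Abbreviate
\[
H:=H_\vee,\qquad p(u):=\PP(V_\vee(u)>0)=\PP(\max\{Z_1,Z_2\}>u),\qquad\gamma:=\max\{c_1^*,c_2^*\}.
\]
Both $H$ and $p$ are positive and non-increasing. Let $0\le x<y$. On the event $\{V_\vee(y)>0\}$ we have $V_\vee(x)\geq V_\vee(y)+(y-x)/\gamma$, as one sees from the index attaining the maximum at $y$. Hence $(y-x)p(y)\le\gamma(H(x)-H(y))$. Summing over finer and finer partitions of $[x,y]$ gives
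\begin{equation}\label{eq-dom}
\int_x^yp(s)\diff s\le\gamma\,\big(H(x)-H(y)\big).
\end{equation}
The relation $\overline{G^{*2}}\sim2\overline G$ enters only through the first lemma.

\begin{lemma}\label{lem-S}
We have
\[
\Delta(u):=\int_0^u\big(H(u-y)-H(u)\big)p(y)\diff y=o(H(u))\qquad\text{and}\qquad p(u)=o(H(u)).
\]
\end{lemma}

\begin{proof}
By \eqref{eq-dom}, $p(y)\diff y\le\gamma H(0)\,G(\mathrm dy)$ as measures. So $\Delta(u)$ is at most a constant times
\[
\int_0^u\big(\overline G(u-y)-\overline G(u)\big)G(\mathrm dy)=\overline{G^{*2}}(u)-2\overline G(u)+\overline G(u)^2=o(\overline G(u)).
\]
Also $\gamma(H(u-y)-H(u))\ge y\,p(u)$, whence $p(u)\int_0^1y\,p(y)\diff y\le\gamma\Delta(u)$ for $u\geq1$.
\end{proof}

Next we bound the bivariate probabilities from below.

\begin{lemma}\label{lem-lower}
We have $\Psi_\vee(u)\ge H_\vee(u)-o(H(u))$ and $\Psim(u)\ge H_\wedge(u)-o(H(u))$.
\end{lemma}

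\begin{proof}
Let $(\Psi,V)$ be $(\Psi_\vee,V_\vee)$ or $(\Psim,V_\wedge)$, and let ``ruin'' mean ruin of the corresponding kind. Write $V^{(n)}(u)$ for $V(u)$ computed from $\bZ^{(n)}$. Fix $\varepsilon\in(0,\frac12)$. By the law of large numbers $\bR(T_n-)/n\to-\bc^*$ a.s. So there is $K>0$ such that, with probability at least $1-\varepsilon$,
\[
\bR(T_n-)\ge-s_n\bc^*\ \text{ componentwise for all }n\ge1,\qquad s_n:=K+(1+\varepsilon)(n-1).
\]
Let $E_n$ be the event that $\bR(T_n-)\ge-s_n\bc^*$ and that there is no ruin in $[0,T_n)$. It is independent of $\bZ^{(n)}$. Once $u$ is so large that $\Psi(u)\le\varepsilon$, we have $\PP(E_n)\ge1-2\varepsilon$ for all $n$. On $E_n\cap\{V^{(n)}(u)>s_n\}$ ruin occurs for the first time at $T_n$. These events are therefore disjoint, and
\begin{align*}
\Psi(u)&\ge(1-2\varepsilon)\sum_{n\ge1}\PP(V(u)>s_n)\ge\frac{1-2\varepsilon}{1+\varepsilon}\int_K^\infty\PP(V(u)>v)\diff v\\
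&\ge\EE[V(u)]-3\varepsilon H(u)-Kp(u),
\end{align*}
where the last step uses $V\le V_\vee$. As $p(u)=o(H(u))$ and $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

It remains to bound the single components from above. The functions $H_i$ need not be subexponential tails, so the error is measured against $H$.

\begin{lemma}\label{lem-upper}
For $i=1,2$ we have $\Psi_i(u)\le H_i(u)+o(H(u))$.
\end{lemma}

\begin{proof}
Put $D:=\Psi_i-H_i$ and $\rho:=\int_0^\infty f_i(y)\diff y=\lambda\EE[Z_i]/c_i<1$. The first integral in \eqref{eq-renewal} equals $(\lambda c_i^*/c_i)H_i(x)=(1-\rho)H_i(x)$. Hence
\begin{align*}
D(u)&=\int_0^u\Psi_i(u-y)f_i(y)\diff y-\rho H_i(u)\\
&\le\int_0^uD(u-y)f_i(y)\diff y+\int_0^u\big(H_i(u-y)-H_i(u)\big)f_i(y)\diff y .
\end{align*}
Let $r:=D^+/H$ and $r^*(u):=\sup_{x\in[0,u]}r(x)\le1/H(u)<\infty$. For $0\le y\le u$, the definition of $r$ and \eqref{eq-dom} give
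\begin{align*}
D(u-y)&\le r(u-y)H(u)+r^*(u)\big(H(u-y)-H(u)\big),\\
H_i(u-y)-H_i(u)&=\frac1{c_i^*}\int_{u-y}^u\PP(Z_i>s)\diff s\le\frac{\gamma}{c_i^*}\big(H(u-y)-H(u)\big).
\end{align*}
Insert these bounds, use $f_i\le(\lambda/c_i)p$, and divide by $H(u)$. The result is
\begin{equation}\label{eq-contract}
r(u)\le\int_0^ur(u-y)f_i(y)\diff y+\eta(u)\big(1+r^*(u)\big),
\end{equation}
where $\eta$ is a constant multiple of $\Delta/H$, and so tends to zero by Lemma \ref{lem-S}.

Choose $u_0$ with $\eta\le(1-\rho)/2$ on $[u_0,\infty)$. Applying \eqref{eq-contract} at every point of $[u_0,u]$ shows that $r^*(u)\le r^*(u_0)+1+\frac{1+\rho}2r^*(u)$. Thus $r$ is bounded. Now \eqref{eq-contract} and Fatou's lemma yield $\limsup r\le\rho\limsup r$, so $r(u)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Subtracting \eqref{eq-ieH} from the identity in \eqref{eq-iePsi} gives
\[
(\Psi_\vee-H_\vee)+(\Psim-H_\wedge)+(\Psi_\wedge-\Psim)+(H_1-\Psi_1)+(H_2-\Psi_2)=0 .
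\]
Each bracket is at least $-o(H)$: the first two by Lemma \ref{lem-lower}, the third because it is non-negative, and the last two by Lemma \ref{lem-upper}. Since they sum to zero, each of them is $o(H)$.
\end{proof}

\subsection{Proofs for Section \ref{S3RV}}\label{S5RV}

We return to the original $\bb$ and $\bZ$, and use three textbook facts on univariate regular variation (see \cite{BGT} and \cite[App.~A3]{EKM}). A sum of two regularly varying functions is regularly varying. A distribution with regularly varying tail is subexponential. Finally, Potter's bound implies that for $0<\beta<\alpha_j$ and $\delta>0$ there is $K$ with $\overline F_j(ux)/\overline F_j(u)\le Kx^{-\beta}$ for all $x\ge\delta$ and all large $u$.

\begin{proof}[Proof of Corollary \ref{cor-RV}]
(i) Let $m_{\vee,j}(v)$ and $m_{\wedge,j}(v)$ be the minimum and the maximum, respectively, of $(b_i+vc_i^*)/A_{ij}$ over $i=1,2$. Then $r\bA_{\cdot j}\in\bb+v\bc^*+L_\bullet$ if and only if $r>m_{\bullet,j}(v)$, so
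\[
C_{\bullet,j}=\EE\int_0^\infty m_{\bullet,j}(v)^{-\alpha_j}\diff v .
\]
This is finite, because $m_{\bullet,j}(v)\ge\delta(1+v)$ with $\delta:=\min\{b_1,b_2,c_1^*,c_2^*\}$. Also $C_{\vee,j}>0$, because $\max_iA_{ij}\ge\frac12$. Substitute $uv$ for $v$ in \eqref{eq-explicit} and its analogue for $H_\wedge$. Dominated convergence, justified by Potter's bound with $1<\beta<\alpha_j$, gives
\[
H_\bullet(u)=u\sum_{j=1}^2\frac{\lambda_j}\lambda\,\EE\int_0^\infty\overline F_j\big(u\,m_{\bullet,j}(v)\big)\diff v=u\sum_{j=1}^2\frac{\lambda_j}\lambda\overline F_j(u)\big(C_{\bullet,j}+o(1)\big).
\]
Hence $H_\vee(u)=O(uq(u))$, and $H_\vee$ is regularly varying, so that $G\in\cS$. Theorem \ref{thm-main} now gives (i).

(ii) Let $\phi$ be bounded and continuous and vanish near the origin. The function $r\mapsto\EE[\phi(r\bA_{\cdot j})]$ on $[0,\infty)$ has the same three properties. Regular variation of $\overline F_j$ therefore implies $\EE[\phi(X_j\bA_{\cdot j}/u)]/\overline F_j(u)\to\int\phi\diff\mu_j$, and so
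\begin{equation}\label{eq-mrv}
\frac{\EE[\phi(\bZ/u)]}{q(u)}=\sum_{j=1}^2w_j(u)\int\phi\diff\mu_j+o(1).
\end{equation}
This proves (ii), since $\mu_j$ is homogeneous of order $-\alpha_j$, and $w_j(u)\to0$ if $\alpha_j>\min\{\alpha_1,\alpha_2\}$.

(iii) Every sequence $u_n\to\infty$ has a subsequence along which the weights converge, say to $w_1,w_2$. Then $\mu^*=w_1\mu_1+w_2\mu_2$ by \eqref{eq-mrv}, and (i) gives the asserted limit along the subsequence. Its value does not depend on the subsequence, which proves (iii).
\end{proof}

\end{document}
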